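# The Price of Decreasing Steps in Surrogate Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Surrogate Lagrangian relaxation avoids the optimal dual value by making each multiplier step shorter than the previous one. This paper determines what that principle costs. The methods considered move along subgradients and never increase the step. They may otherwise use the whole history, randomize, and report any point. Subgradients, the initial distance to the optimum, and the first step are bounded by one, and rates are worst-case rates independent of the number of constraints. In this setting, the optimal trade-off between complexity exponents is found for all orders of growth of the dual function, with and without uniqueness of the optimal multipliers. In particular, a method with the optimal exponent 2 on general problems also has exponent 2 on sharp problems, and linear convergence on well-conditioned sharp problems forces exp(Ω(κ²)) iterations at condition number κ. A rule that compares displacement with path length attains the trade-off, also with surrogate directions whose error is at most proportional to the step. Finally, if increases of the step are allowed, Θ(log log κ) of them are necessary and sufficient for a bound polynomial in κ and log(1/ε).

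**Keywords** Non-smooth optimization · Surrogate Lagrangian relaxation · Subgradient methods · Lower bounds · Error bounds

**Mathematics Subject Classification** 90C25 · 90C60

## 1 Introduction

Lagrangian relaxation bounds the cost of a mixed-integer problem by maximizing a concave non-smooth dual function. When multipliers are updated along subgradients, speed depends on the steps. Long steps cause oscillation, and short steps delay progress along ridges. The right length depends on the current dual gap, which is unknown because the optimal dual value $q^*$ is unknown.

If $q^*$ is given, Polyak's rule [2] converges linearly on sharp functions, which include the duals of bounded integer programs. Geometrically decreasing steps do the same if the condition number is given [3]. The optimal rates under a known Hölder growth condition go back to Nemirovskii and Nesterov [4]. Johnstone and Moulin [5] analyzed prescribed decreasing stepsizes under such growth, and removed the need for the growth constant by restarting. Renegar and Grimmer [6] adapted to unknown growth, within a logarithmic factor, by running several stepsizes together; see [7, 8] for recent parameter-free methods. None of these adaptive schemes is confined to a single decreasing sequence of steps.

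The surrogate subgradient method [9, 10] updates multipliers after a partial solution of the relaxed problem. Bragin, Luh, Yan, Yu, and Stern [1] proposed to free it from $q^*$ by requiring distances between consecutive multipliers to decrease, slowly enough to avoid premature termination. They gave one formula for the decrease, and a linear rate outside a neighborhood of the optimum [1, Proposition 2.5]. Later work returned to estimates of $q^*$ in search of linear convergence [11, 12]. This leaves open whether the limitation lies in the formula or in the principle. A rule that watches the iterates might shorten its steps quickly on easy problems and slowly on hard ones. The classical lower bounds [4, 13] do not exclude this, since they treat one problem class at a time. Recent lower bounds for stepsize rules [14, 15] concern smooth functions.

In this paper, the limitation is shown to lie in the principle, and its exponents are determined in Sect. 2. The idea is that an easy problem and a hard one can give identical answers for a long time. Accuracy on the first requires a short step, and this step then limits the speed on the second permanently. The lower bounds also cover nonincreasing stepsizes, such as those of [16, 17]. They use a growing number of constraints and an unfavorable choice among tied solutions of the relaxed problem. A matching rule is constructed, and the number of step increases that removes the obstruction is found.

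Three earlier ideas are used. One hard instance contains a variant of the maximum-coordinate function of Nemirovskii and Yudin [13, Sect. 3.2.1]. Changing a function below the values seen by a method is the device of Grimmer [18]. Reducing steps when the multipliers oscillate appears in [16, 19, 20], with tests based on sign changes, path length, and distance traveled, respectively.

Section 3 compares particular rules with the optimal trade-off. When optimal multipliers need not be unique, the formula of [1] lies on it for exactly one value of its parameter $M$, namely $M=2$.

## 2 Convergence Rates of Methods with Decreasing Steps

The problem classes and methods are defined in Sect. 2.1. The main theorem is proved in Sect. 2.2. Linear convergence is treated in Sect. 2.3, and implementation with one subproblem per iteration in Sect. 2.4.

### 2.1 Lagrangian Relaxation and Contracting Methods

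Consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)=0\quad(\text{or } g(x)\le 0),\tag{1}$$

where $X$ is compact, and $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ are continuous. Multipliers range over $\Lambda=\mathbb R^m$ (or $\mathbb R^m_+$). Let

$$L(\lambda,x)=f(x)+\lambda^Tg(x),\qquad q(\lambda)=\min_{x\in X}L(\lambda,x).$$

The set $\Lambda^*$ of maximizers of $q$ is assumed nonempty. Write $\Delta(\lambda)=q^*-q(\lambda)$ and $d(\lambda)=\operatorname{dist}(\lambda,\Lambda^*)$. Norms are Euclidean.

**Assumption 2.1** (Scaling) $\|g(x)\|\le1$ on $X$, and $d(\lambda^0)\le1$.

**Assumption 2.2** (Growth) For some $\gamma\in[0,1]$ and $\kappa\ge1$,

$$\min\{d(\lambda),1\}\le\kappa\,\Delta(\lambda)^{1-\gamma},\qquad\lambda\in\Lambda.\tag{2}$$

Let $\mathcal P(\gamma,\kappa)$ be the class of problems, with their starting points and with any $m$, that satisfy both assumptions. Let $\mathcal U(\gamma,\kappa)$ be the subclass with unique optimal multipliers. Condition (2) is automatic where $\Delta\ge1$, and both classes grow with $\gamma$ and $\kappa$.

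For $\gamma=0$, the problem is *sharp*, with *condition number* $\kappa$. Every polyhedral dual is sharp for some $\kappa$ [21]. The case $\gamma=1/2$ is quadratic growth, and $\gamma=1$ imposes no condition. For $\gamma<1$, convexity of $\Delta$ on the segment from $\lambda$ to its projection on $\Lambda^*$ gives

$$\Delta(\lambda)\ge\kappa^{-1/(1-\gamma)}d(\lambda)\quad\text{whenever } d(\lambda)\ge1.\tag{3}$$

In particular, $d\le\kappa\Delta$ everywhere when $\gamma=0$.

At iteration $k$, a solution $x^k\in X$ yields $\tilde L^k=L(\lambda^k,x^k)$ and $g^k=g(x^k)$. The update is

$$\lambda^{k+1}=\operatorname{proj}_\Lambda(\lambda^k+c^kg^k),\qquad s_k=c^k\|g^k\|,\tag{4}$$

where $c^k>0$ is the *stepsize* and $s_k$ is the *step length*. A *method* is any rule, possibly randomized, that chooses $c^k$ and a reported point $\hat\lambda^k\in\Lambda$ from $(\lambda^j,\tilde L^j,g^j)_{j\le k}$. It is not given $q^*$, $\gamma$, $\kappa$, or a target accuracy. It is *contracting* if

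$$1\ge s_0\ge s_1\ge\cdots\quad\text{on every run, or}\quad1\ge c^0\ge c^1\ge\cdots\quad\text{on every run.}\tag{5}$$

The first alternative is condition (17) of [1], with equality allowed and the first step normalized.

Lower bounds will be proved with $x^k$ an exact minimizer. They therefore apply to every surrogate framework that admits exact solutions. Upper bounds will be proved whenever, for a known $\tau\ge0$,

$$\tilde L^k-q(\lambda^k)\le\tau s_k\|g^k\|.\tag{6}$$

If $g^k=0$, then (6) shows that $\lambda^k$ is optimal, and the run stops there. Condition (6) replaces the surrogate optimality condition of [1], and no convergence result of [1] is used.

For a class $\mathcal C$, let $E_k(\mathcal C)$ be the supremum of $\mathbb E\,\Delta(\hat\lambda^k)$ over its problems and over all choices of exact minimizers. The complexity exponents of a method are

$$p(\gamma)=\inf\{e>0:\ E_k(\mathcal P(\gamma,\kappa))=O(k^{-1/e})\text{ for every fixed }\kappa\}$$

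and $u(\gamma)$, defined in the same way with $\mathcal U$. Here $\inf\emptyset=\infty$. Thus, accuracy $\varepsilon$ takes about $\varepsilon^{-p(\gamma)}$ iterations, and linear convergence has exponent zero. Both exponents are nondecreasing in $\gamma$. If $q^*$ is given, decreasing steps achieve exponent $2\gamma$ for all $\gamma$ at once (Example 3.1).

### 2.2 The Optimal Trade-Off

For $0<a\le1$, define

$$b_a(\gamma)=2\gamma-1+\frac\gamma a,\qquad
p_a(\gamma)=\begin{cases}2a,&\gamma\le a,\\ b_a(\gamma),&\gamma>a,\end{cases}\qquad
u_a(\gamma)=\begin{cases}\gamma+a,&\gamma\le a,\\ b_a(\gamma),&\gamma>a.\end{cases}$$

Let $p_0=u_0$ equal zero at $\gamma=0$ and infinity elsewhere.

**Theorem 2.1** *In the setting of Sect. 2.1, the following hold.*

*(i) For every contracting method, there exist $a,a'\in[0,1]$ such that $p(\gamma)\ge p_a(\gamma)$ and $u(\gamma)\ge u_{a'}(\gamma)$ for all $\gamma\in[0,1]$.*

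*(ii) For every $a\in(0,1]$, there is a deterministic method with strictly decreasing step lengths for which $p=p_a$ and $u=u_a$. Its upper bounds hold for all surrogate directions satisfying (6).*

Each profile equals $2\gamma$ only at $\gamma=a$. A contracting method can therefore be optimal for at most one order of growth.

The proof has three stages. Stage 1 shows how a long step forces a large error in any reported point. Stage 2 constructs pairs of easy and hard problems. Stage 3 constructs the matching method.

**Stage 1.** An instance will be described by a convex function $\varphi=-q$ on $\mathbb R^m$. Each function used has the form $\max_{(\pi,v)\in X}(\pi+v^T\lambda)$, with $X$ compact and convex and $\|v\|\le1$. It arises from (1) with $f=-\pi$, $g=-v$, and equality constraints. Any subgradient of $\varphi$ can then be returned as $-g^k$. Integer versions are given in Remark 2.10.

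Every run in the lower bounds is carried out with one extra coordinate $\xi$, which starts at zero and on which $\varphi$ does not depend. Runs that are compared use the same random choices.

**Lemma 2.2** *Let $\varphi\in\mathcal P(\gamma,\kappa)$, $d(\lambda^0)\le3/4$, and $0<\eta\le1/2$. For any method and any choice of subgradients,*

$$E_k(\mathcal P(\gamma,\kappa+1))\ge\eta\,\Pr\{\Delta(\lambda^j)\ge\eta\text{ for all }j\le k\}.$$

*The same holds with $\mathcal U$ in place of $\mathcal P$.*

*Proof* Set $\varphi_\pm(\lambda,\xi)=\min\varphi+\max\{\Delta(\lambda),|\xi\mp\eta|\}$. These functions are 1-Lipschitz, with optimal sets $\Lambda^*\times\{\pm\eta\}$. They satisfy Assumption 2.1, and (2) with constant $\kappa+1$. On the stated event, all answers for $\varphi$ through iteration $k$ are valid for both functions, so the method reports the same point. The two gaps at any point sum to at least $2\eta$. Taking expectations proves the claim. □

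The next function prevents a method from landing close to the optimum after a long step. For $z=(z_0,\dots,z_D)$, write $z_{<j}=(z_0,\dots,z_{j-1})$, and let $\mathbf e_j$ denote the coordinate vectors. Define

$$F(z)=\max\Big\{\|z\|,\ \max_{1\le j\le D}\big(\|z_{<j}\|+z_j\big)\Big\}.\tag{7}$$

This function is convex and $\sqrt2$-Lipschitz. At every point it has a subgradient with norm in $[1,\sqrt2]$. Call $z$ *$i$-regular* if $z\ne0$, $z_j=0$ for $j>i$, and $F(z)=\|z\|$.

**Lemma 2.3** *Let $z$ be $i$-regular, with $i<D$. Then $v=z/\|z\|+\mathbf e_{i+1}$ is a subgradient of $F$ at $z$ of norm $\sqrt2$. For every $t>0$, the point $z'=z-tv$ is $(i+1)$-regular, and*

$$\|z'\|\ge\max\{t,\ \|z\|/\sqrt2\}.\tag{8}$$

*Proof* Term $i+1$ of (7) is active at $z$ and has gradient $v$. Put $r=\|z\|$. Then $z'=(1-t/r)z-t\mathbf e_{i+1}$, so $\|z'\|^2=(r-t)^2+t^2$, which gives (8).

It remains to bound each term of (7) at $z'$ by $\|z'\|$. Terms with $j>i+1$ equal $\|z'\|$, and term $i+1$ equals $|r-t|-t$. Let $j\le i$. If $t\le r$, homogeneity bounds term $j$ by $(1-t/r)F(z)=r-t$. If $t>r$, the term is at most $\sqrt2(t-r)\le\|z'\|$. □

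In all constructions, $z^0=\mathbf e_0/2$. At iterations $k<D$, the subgradient $v$ of $F$ is the one in Lemma 2.3. At later iterations, it is any subgradient with norm in $[1,\sqrt2]$.

**Stage 2.** The first pair of problems has non-unique optimal multipliers.

**Proposition 2.4** *Suppose that a contracting method satisfies $E_n(\mathcal P(0,3))\le\varepsilon$, where $n\ge1$ and $0<\varepsilon\le1/8$. Then, for $0<\delta\le(8n)^{-1/2}$ and $\gamma\in[0,1]$,*

$$E_k\big(\mathcal P(\gamma,\,3+\sqrt{8n}\,\delta^\gamma)\big)\ge\frac\delta8\qquad\text{for all }k\le\frac{n\delta}{16\varepsilon}.\tag{9}$$

*Only problems with $3n+3$ constraints are needed.*

*Proof* Step 1: The instances. For $y\in\mathbb R^{2n}$, let

$$S(y)=\max\{w^Ty:\ w\ge0,\ \|w\|=1\}.$$

Then $S(y)=\max_iy_i$ if $y\le0$, and $S(y)=\|y_+\|$ otherwise. Take $D=n+1$, start at $y^0=0$, and set

$$\varphi_\delta(y,z)=\tfrac12F(z)+\tfrac12\max\{S(y),-\delta\}.\tag{10}$$

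The easy problem is $\varphi_0$. The optimal set of $\varphi_\delta$ is $\{y\le-\delta\mathbf 1,\ z=0\}$, so $d(\lambda^0)\le1/\sqrt2$.

Put $\sigma=(S(y)+\delta)_+$. The cases $y\le0$ and $y\not\le0$ both give

$$\|(y+\delta\mathbf 1)_+\|\le\sigma+\sqrt{2n}\min\{\sigma,\delta\}.\tag{11}$$

Since $2\Delta=F+\sigma$, it follows that $d\le2\Delta+\sqrt{2n}\min\{2\Delta,\delta\}$. Hence $\varphi_0\in\mathcal P(0,2)$ and $\varphi_\delta\in\mathcal P(\gamma,2+\sqrt{8n}\,\delta^\gamma)$.

Step 2: The runs. While $S(y)\ge-\delta$, return the subgradient $\frac12(\mathbf e_i,v)$, where $i$ is the first index of a largest coordinate of $y$. Put $t_j=c^j/2$. Iteration $j$ lowers one coordinate of $y$ by $t_j$, so $y\le0$ throughout.

For $j\le n$, we have $S(y^j)=0$, and coordinate $j+1$ is lowered. The runs on $\varphi_0$ and $\varphi_\delta$ therefore agree through the choice of $t_n$. The returned norms equal $\sqrt3/2$ for $j\le n$ and are at least $1/2$ afterwards. By (5),

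$$t_0\ge\cdots\ge t_n,\qquad t_j\le2t_n\quad(j\ge n).$$

Step 3: The two cases. If $t_n\ge4\varepsilon$, then (8) gives $\Delta(\lambda^j)\ge\frac12\|z^j\|\ge2\varepsilon$ on $\varphi_0$ for all $j\le n$. By Lemma 2.2, this event has probability at most $1/2$.

Otherwise, consider the last $n$ coordinates of $y$. They are zero until iteration $n$, and each step from then on lowers their sum by less than $8\varepsilon$. Thus

$$S(y^j)\ge-8\varepsilon j/n\ge-\delta/2\qquad(j\le k).$$

The gap on $\varphi_\delta$ is then at least $\delta/4$ through iteration $k$. Lemma 2.2 gives (9). □

With unique optimal multipliers, the iterates cannot drift freely within the optimal set. The second construction hides a slow drift inside the region where they oscillate.

**Proposition 2.5** *Let $0\le\gamma_1<1$ and $\beta=1-\gamma_1$. Suppose that a contracting method satisfies $\min\{1,E_i(\mathcal U(\gamma_1,39))\}\le\varepsilon_i$ for $0\le i\le n$, where $\varepsilon_i>0$. Let $0<\ell\le1/4$ and $0<\theta\le1$, with*

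$$\theta\sum_{i<n}(5\varepsilon_i)^{\gamma_1}\le\beta/16.\tag{12}$$

*Then, for $\gamma_1\le\gamma\le1$,*

$$E_k\big(\mathcal U(\gamma,\,39+3\ell^\gamma\theta^{\gamma-1})\big)\ge\frac{\theta\ell}{12}\qquad\text{whenever }\ 2+\theta k\le\frac{\ell}{120\varepsilon_n}.\tag{13}$$

*Only problems with $n+4$ constraints are needed.*

*Proof* Step 1: The instances. Let $\omega(\rho)=(\rho/12)^{1/\beta}$ on $[0,1]$, continued by its tangent for $\rho>1$. It is convex and increasing, with $\omega'\le1$. For scalar $y$, put $\rho(y)=\operatorname{dist}(y,[-\ell,0])$. Take $D=n+1$, start at $y^0=1/4$, and set

$$\psi_\ell(y,z)=\tfrac13\Big[F(z)+\max\{F(z),\omega(\rho(y))\}+\theta\big(|y+\ell|-\ell\big)\Big].\tag{14}$$

The easy problem $\psi_0$ is obtained with $\ell=0$. The two functions agree on $y\ge0$. Each is 1-Lipschitz and has the unique minimizer $(-\ell,0)$, at distance at most $1/\sqrt2$ from the start.

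From (14),

$$\|z\|\le\tfrac32\Delta,\qquad\min\{\rho,1\}\le12(3\Delta)^\beta,\qquad|y+\ell|\le\rho+\min\{\ell,3\Delta/\theta\}.$$

Hence $\psi_0\in\mathcal U(\gamma_1,38)$ and $\psi_\ell\in\mathcal U(\gamma,38+3\ell^\gamma\theta^{\gamma-1})$.

Step 2: The runs. If $F\ge\omega$, return $\frac13(\pm\theta,2v)$, and call the step *ordinary*. Otherwise, return $\frac13(\pm(\theta+\omega'),v)$, and call it *steep*. The sign is positive exactly when $y\ge-\ell$. All returned norms lie in $[1/3,1]$. With $t_j=c^j/3$, (5) and (8) give

$$t_i\le1,\qquad t_i\le3t_j\quad(j\le i),\qquad\|z^j\|\ge t_{j-1}\quad(1\le j\le n).\tag{15}$$

Consider the run on $\psi_0$, and let $i\le n$. If $t_i\ge\zeta>0$, then $\zeta\le1$ and $\Delta(\lambda^j)\ge\frac23\|z^j\|\ge\zeta/5$ for all $j\le i$. By Lemma 2.2,

$$\Pr\{t_i\ge\zeta\}\le5\varepsilon_i/\zeta.\tag{16}$$

Integrating this tail bound gives $\mathbb E\,t_i^{\gamma_1}\le(5\varepsilon_i)^{\gamma_1}/\beta$, which is also trivially true for $\gamma_1=0$. By (12), Markov's inequality, and (16), with probability at least $1/2$,

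$$\theta\sum_{i<n}t_i^{\gamma_1}<\tfrac14\qquad\text{and}\qquad t_n<20\varepsilon_n.\tag{17}$$

Step 3: Under (17), $y^j>0$ for all $j\le n$. While $y$ is positive it decreases, so it is at most $1/4$. The first step is ordinary. If step $j$ is steep, with $1\le j<n$ and $y^j>0$, then (15) gives

$$t_i\le3t_{j-1}<3\omega(y^j)\le y^j/4\qquad(i\ge j).$$

This step lowers $y$ by at most $2t_j$, so $y^{j+1}\ge y^j/2>0$. Moreover, $t_i^\beta\le3^\beta y^j/12\le y^{j+1}$ for all $i\ge j$.

Now consider a stretch of consecutive ordinary steps that begins at the start or just after a steep step, at the value $y=Y>0$. In both cases, $t_i^\beta\le4Y$ throughout the stretch. Before iteration $n$, its total decrease is therefore at most

$$\theta\sum_i t_i^{\beta}\,t_i^{\gamma_1}\le4Y\theta\sum_{i<n}t_i^{\gamma_1}<Y.$$

This proves the claim.

Step 4: The hard problem. Under (17), the runs on $\psi_0$ and $\psi_\ell$ agree through the choice of $t_n$. On $\psi_\ell$, the first step that leaves $y>0$ ends at $y\ge-6t_n$. All steps from $[-\ell,0]$ are ordinary, and each lowers $y$ by at most $3\theta t_n$. For $k$ as in (13), it follows that

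$$y^j\ge-3t_n(2+\theta k)\ge-\ell/2\qquad(j\le k).$$

The gaps are then at least $\theta\ell/6$, and Lemma 2.2 gives (13). □

**Stage 3.** Put $B=1+2\tau$, $\Delta_k=\Delta(\lambda^k)$, and $d_k=d(\lambda^k)$. For $\lambda^*\in\Lambda^*$, the inequality $q^*\le L(\lambda^*,x^k)$ and (6) give

$$(g^k)^T(\lambda^*-\lambda^k)\ge\Delta_k-\tau s_k\|g^k\|.$$

Since $\|g^k\|\le1$ and projection is non-expansive,

$$\|\lambda^{k+1}-\lambda^*\|^2\le\|\lambda^k-\lambda^*\|^2-2s_k\Delta_k+Bs_k^2,\qquad d_{k+1}^2\le d_k^2-2s_k\Delta_k+Bs_k^2.\tag{18}$$

The methods below report the iterate with the largest value of $\tilde L^i-\tau s_i$. By (6), this value lies between $q(\lambda^i)-\tau s_i$ and $q(\lambda^i)$. It is therefore a valid lower bound for (1), and

$$\Delta(\hat\lambda^k)\le\min_{i\le k}(\Delta_i+\tau s_i).\tag{19}$$

For a sequence of consecutive steps, the *displacement* is the distance between its first and last points, and the *path length* $P$ is the sum of its step lengths.

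**Lemma 2.6** *Consider consecutive steps that satisfy (6), have lengths at most $h$, and start at distance $r$ from $\Lambda^*$.*

*(a) Throughout the sequence, $d^2\le r^2+BhP$. The displacement is at most $2r+\sqrt{BhP}$.*

*(b) If the displacement is at most $\theta P$, then some step starts at an iterate with*

$$\Delta_k\le\max\{Bh,\ 2\theta d_k\}.\tag{20}$$

*Proof* For (a), sum (18) with $\lambda^*$ the optimal point nearest to the start, and use the triangle inequality. For (b), suppose that (20) always fails. Then (18) gives $d_{k+1}^2<d_k^2-2\theta s_kd_k$, so $d_{k+1}<d_k-\theta s_k$. Thus $d$ decreases by more than $\theta P$, which is impossible because $d$ is 1-Lipschitz. □

The *displacement rule* with parameter $a\in(0,1]$ works in phases $j=0,1,\dots$. Put $h_j=2^{-j}$ and $\theta_j=h_j^a$. The $i$th step of phase $j$ has length $\frac12h_j(1+1/i)$. The phase ends as soon as its path length and displacement satisfy

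$$P\ge Bh_j\qquad\text{and}\qquad\text{displacement}\le\theta_jP.\tag{21}$$

All step lengths decrease strictly.

**Proposition 2.7** *Under (6), the displacement rule has exponents at most $p_a$ and $u_a$. For $a<1$, it reaches accuracy $\varepsilon\le1$ within*

$$O(\kappa^{1+1/a}+\varepsilon^{-2a})\ \text{ iterations on }\mathcal P(0,\kappa),\qquad O(\kappa^{1+1/a}+\kappa\varepsilon^{-a})\ \text{ on }\mathcal U(0,\kappa).\tag{22}$$

*For $a=1$, the first term in each bound becomes $\kappa^2\log(2\kappa)$. These constants depend only on $a$ and $\tau$.*

*Proof* Step 1: Lengths of phases. Let phase $j$ start at distance $r_j$ from $\Lambda^*$ and have $n_j$ steps. By Lemma 2.6(a), its displacement is at most $2r_j+\theta_jP/2+Bh_j/(2\theta_j)$. Hence (21) holds once $P\ge4r_j/\theta_j+Bh_j/\theta_j^2$. Allowing for the last step,

$$P\le\frac{4r_j}{\theta_j}+\frac{2Bh_j}{\theta_j^2},\qquad n_j\le\frac{8r_j}{\theta_jh_j}+\frac{4B}{\theta_j^2}.\tag{23}$$

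Lemma 2.6(a) now gives $d\le r_j+2Bh_j/\theta_j$ during the phase. Through phase $j$, therefore,

$$d\le1+2B\sum_{i\le j}h_i^{1-a}.\tag{24}$$

This is $O(1)$ for $a<1$ and $O(j+1)$ for $a=1$. If the optimum is unique and $d\le\bar r$ during the phase, then the displacement is at most $2\bar r$, and

$$n_j\le4\bar r/(\theta_jh_j)+4B.\tag{25}$$

Step 2: Accuracy for $\gamma<1$. Let $j_0$ be the first index with $\max\{Bh_j,2\theta_j\}<\kappa^{-1/(1-\gamma)}$. Set $\eta_j=h_j$ if $\gamma\le a$, and $\eta_j=h_j^{a/\gamma}$ otherwise. In Steps 2 and 3, constants may also depend on $\gamma$ and $\kappa$.

Each phase $j\ge j_0$ contains an iterate satisfying (20) with $h=h_j$ and $\theta=\theta_j$. By (3), this iterate has $d_k<1$. By (2), either $\Delta_k\le Bh_j$, or $\gamma>0$ and $\Delta_k\le(2\kappa\theta_j)^{1/\gamma}$. Thus $\Delta_k=O(\eta_j)$ and $d_k=O(\eta_j^{1-\gamma})$.

The distance bound persists. By (18), a later step from a point with $\Delta\ge Bh_j$ does not increase $d$. A step from any other point ends with $d\le\kappa(Bh_j)^{1-\gamma}+h_j$. By (19), the reported error also remains $O(\eta_j)$.

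Step 3: Exponents. The phases up to $j_0$ have bounded total length, by (23) and (24). For $j>j_0$, Step 2 applied to phase $j-1$ gives

$$n_j=O\big(\eta_j^{1-\gamma}h_j^{-1-a}+h_j^{-2a}\big).$$

For a unique optimum, (25) replaces the second term by 1. Substituting the definition of $\eta_j$ gives $n_j=O(\eta_j^{-p_a(\gamma)})$ and $n_j=O(\eta_j^{-u_a(\gamma)})$, respectively. These bounds grow geometrically, so they also bound the total number of steps through phase $j$.

For $\gamma=1$, (20), (23), and (24) give error $O((j+1)h_j^a)$ after $O((j+1)h_j^{-1-a})$ steps. The exponent is at most $1+1/a=b_a(1)$.

Step 4: Dependence on $\kappa$ for $\gamma=0$. Here $1/h_{j_0}=O(\kappa^{1/a})$, so (23) and (24) bound the phases up to $j_0$ by the stated first term. In later phases, $d=O(\kappa h_j)$ and $\kappa\le h_j^{-a}$. Thus $n_j=O(h_j^{-2a})$ by (23), and $n_j=O(\kappa h_j^{-a})$ for a unique optimum by (25). After any phase $j\ge j_0$, the error is at most $(B+\tau)h_j$. Summation gives (22). □

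*Proof of Theorem 2.1* Step 1: The bound on $p$. Suppose that $p(0)<2a$ and $0<a<\gamma\le1$. Apply Proposition 2.4 for large $n$, with $\varepsilon\asymp n^{-1/(2a)}$ and $\delta=(8n)^{-1/(2\gamma)}$. The error on $\mathcal P(\gamma,4)$ is at least $\delta/8$ at an iteration

$$k\asymp n\delta/\varepsilon\asymp\delta^{-b_a(\gamma)}.$$

Therefore $p(\gamma)\ge b_a(\gamma)$.

Put $a_*=\min\{1,p(0)/2\}$. Monotonicity gives $p\ge2a_*$. For $\gamma>a_*$, let $a\downarrow a_*$ in the preceding bound. This proves $p\ge p_{a_*}$.

Step 2: The bound on $u$. We first show that, for $\gamma_1<1$, $\gamma\ge\gamma_1$, and $0<a<\gamma$,

$$u(\gamma_1)<\gamma_1+a\quad\Longrightarrow\quad u(\gamma)\ge b_a(\gamma).\tag{26}$$

In Proposition 2.5, take $\varepsilon_i=C(i+1)^{-1/(\gamma_1+a)}$ with $C$ large. The sum in (12) is $O(n^{a/(\gamma_1+a)})$, so we may choose $\theta\asymp\varepsilon_n^a$. Take $\ell=\frac14\theta^{(1-\gamma)/\gamma}$ and $\delta=\theta^{1/\gamma}$. Since $a<\gamma$, we have $\ell/\varepsilon_n\to\infty$. By (13), the error on $\mathcal U(\gamma,42)$ is at least $\delta/48$ at an iteration

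$$k\asymp\ell/(\theta\varepsilon_n)\asymp\delta^{-b_a(\gamma)}.$$

This proves (26).

If $u(\gamma)<2\gamma$ for some $0<\gamma<1$, then (26), with $\gamma_1=\gamma$ and $a$ slightly below $\gamma$, gives $u(\gamma)>2\gamma$. Hence $u(\gamma)\ge2\gamma$, and monotonicity extends this to $\gamma=1$. Put

$$a'=\min\Big\{1,\ \inf_{\gamma_1<1}\big(u(\gamma_1)-\gamma_1\big)\Big\}\in[0,1].$$

Then $u(\gamma)\ge\gamma+a'$ for all $\gamma$. If $a'<a<\gamma$, some $\gamma_1<1$ satisfies $2\gamma_1\le u(\gamma_1)<\gamma_1+a$. In particular, $\gamma_1<a<\gamma$, so (26) applies. Letting $a\downarrow a'$ proves $u\ge u_{a'}$.

Step 3: Attainment. Proposition 2.7 gives $p\le p_a$ and $u\le u_a$ for the displacement rule. Profiles with different parameters are incomparable, as their values at $\gamma=0$ and $\gamma=1$ show. Part (i) therefore forces equality. □

### 2.3 Linear Convergence and the Number of Step Increases

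For sharp problems, the trade-off is between the dependence on $\varepsilon$ and the dependence on $\kappa$.

**Corollary 2.8** *Consider a contracting method, $n\ge1$, and $\varepsilon>0$.*

*(a) If $E_n(\mathcal P(0,3))\le\varepsilon\le1/8$ and $\kappa=3+\sqrt{8n}$, then $E_k(\mathcal P(0,\kappa))\ge1/(8\kappa)$ for all $k\le(\kappa-3)/(128\varepsilon)$.*

*(b) If $E_n(\mathcal U(0,39))\le\varepsilon\le1/2000$ and $\kappa=39+48n$, then $E_k(\mathcal U(0,\kappa))\ge1/(16\kappa)$ for all $k\le n/(60\varepsilon)$.*

*In particular, geometric decay of $E_n$ on the well-conditioned class forces $\exp(\Omega(\kappa^2))$ iterations in (a), and $\exp(\Omega(\kappa))$ in (b), to get below the stated error.*

*Proof* Use Proposition 2.4 with $\gamma=0$ and $\delta=(8n)^{-1/2}$. Use Proposition 2.5 with $\gamma_1=\gamma=0$, $\ell=1/4$, $\theta=1/(16n)$, $\varepsilon_n=\varepsilon$, and $\varepsilon_i=1$ for $i<n$. □

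The instances have only $O(\kappa^2)$ and $O(\kappa)$ constraints, respectively. The corollary also shows that the term $\kappa^{1+1/a}$ in (22) is necessary, given the stated dependence on $\varepsilon$.

We now drop (5) and ask how often it must be violated. An *increase* is an index $k$ with $s_k>s_{k-1}$. Call a method *polynomial* if, for some $C\ge1$ and all $\kappa\ge2$ and $0<\varepsilon\le1/2$,

$$E_k(\mathcal P(0,\kappa))\le\varepsilon\qquad\text{whenever }k\ge(\kappa\log_2(1/\varepsilon))^C.\tag{27}$$

**Theorem 2.9** *(i) For every polynomial method of the form (4) and every large $\kappa$, there are a problem in $\mathcal P(0,\kappa)$ and a choice of exact minimizers on which the method makes $\Omega(\log\log\kappa)$ increases with probability at least $1/2$. The constant depends only on $C$.*

*(ii) For every $\nu\in(0,1]$, there is a deterministic method with the following property. Under (6), on every problem in $\mathcal P(0,\kappa)$ with $\kappa\ge4$, it makes $O(\log\log\kappa)$ increases in total and reaches each accuracy $\varepsilon\le1/2$ within $O(\kappa^{2+\nu}\log(1/\varepsilon))$ iterations. The constants depend only on $\nu$ and $\tau$.*

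*Proof of (i)* Step 1: Nested instances. Put $A=\lceil4C\rceil$. Choose an integer $n_0\ge16$ such that

$$2^{n^2}\ge4n^{A+A^2}\qquad(n\ge n_0).\tag{28}$$

Set $n_i=n_{i-1}^A$, $\ell_1=0$, and $\ell_{i+1}=\ell_i+1/n_i$. Fix $r\ge1$. Use $D=n_{r+1}+1$ and blocks $y^{(i)}\in\mathbb R^{2n_i}$, $1\le i\le r+1$, all starting at zero. Define

$$\chi_i=\tfrac12F(z)+\tfrac12\max\Big\{-\ell_i,\ \max_{1\le j\le i}\big(S(y^{(j)})-\ell_j\big)\Big\}.$$

Its optimal set is given by $z=0$ and $y^{(j)}\le(\ell_j-\ell_i)\mathbf 1$ for $j\le i$. Since $\ell_i-\ell_j\le2/n_j$, the squared initial distance is at most $1/4+\sum_{j\ge1}8/n_j<1/2$. By (11),

$$d\le2\Big(i+\sum_{1\le j<i}\sqrt{2n_j}\Big)\Delta\le(n_{i-1}-1)\Delta.$$

Thus $\chi_i\in\mathcal P(0,n_{i-1}-1)$.

Run the method on $\chi_{r+1}$ through iteration $n_{r+1}$. As in Proposition 2.4, return the subgradient that lowers a largest coordinate of an active block. Its norm is $\sqrt3/2$, so $t_k=c^k/2$ is proportional to $s_k$. At iterations $k\le n_i$, block $i$ still has a zero coordinate. The inner maximum is then at least $-\ell_i$, and no block $j>i$ attains it. Hence the run is also valid for $\chi_i$ through iteration $n_i$.

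Step 2: Short steps. Put $\eta_i=2^{-n_{i-1}^2}$. Since $(2n_{i-1}^3)^C\le n_i$, (27) gives $E_{n_i}(\mathcal P(0,n_{i-1}))\le\eta_i^2$. By Lemma 2.2, except with probability $\eta_i$, some iterate $k_i\le n_i$ has gap less than $\eta_i$ for $\chi_i$. With probability at least $1/2$, this holds for all $i\le r+1$.

On this event, $\|z^{k_i}\|<2\eta_i$. By (8), $\|z^k\|\ge2^{-k/2-1}$ and $\|z^k\|\ge t_{k-1}$. Consequently,

$$n_{i-1}<k_i\le n_i,\qquad t_{k_i-1}<2\eta_i.$$

Step 3: Increases. Let $i\le r$, and suppose that no increase occurs in $[k_i,k_{i+1})$. Block $i$ has a zero coordinate at iteration $k_i$, so $S(y^{(i)})\ge-2\eta_in_{i+1}$ at iteration $k_{i+1}$. The gap bound for $\chi_{i+1}$ at that iteration gives $S(y^{(i)})<-1/n_i+2\eta_{i+1}$. Together these imply $1<4\eta_in_in_{i+1}$, contrary to (28) with $n=n_{i-1}$.

There are thus at least $r$ increases on a problem with condition number at most $n_r=n_0^{A^r}$. Taking the largest $r$ with $n_r\le\kappa$ proves (i). □

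*Proof of (ii)* Step 1: The method. Round $\tau$ up so that $B$ is an integer. The method uses rounds of geometrically decreasing steps, as in [3, 5], and a displacement test decides when to abandon a round. A round has parameters $K$ and $R$, initially $K=\lceil4^{1/\nu}\rceil$ and $R=1$.

For $j\ge1$, put $r_j=2^{1-j}R$. Put $w_j=j$ if $j$ is a power of two, and $w_j=1$ otherwise. Phase $j$ consists of $16BK^2w_j$ steps of length $h_j=r_j/(4BK)$. If its displacement exceeds $3r_j\sqrt{w_j}$, a new round starts at the current point, with

$$K\leftarrow\lceil K^{1+\nu/2}\rceil,\qquad R\leftarrow2R.$$

Since $K$ at least doubles, $R\le K$ always. Increases occur only between rounds.

Phase $j$ has path length $P=4Kr_jw_j$, so $Bh_jP=r_j^2w_j$. By Lemma 2.6(a), a round increases $d^2$ by at most $\sum_jr_j^2w_j\le16R^2/9$. By induction, each round starts with $d\le R$.

Step 2: A round with $K\ge\kappa$ is never abandoned. Suppose that phase $j$ starts with $d\le r_j$. By Lemma 2.6(a), its displacement is at most $2r_j+r_j\sqrt{w_j}$, so it passes the test. Whenever $d\ge r_j/4$, we have $\Delta\ge Bh_j$, and (18) lowers $d^2$ by at least $r_j^2/(16BK^2)$. A step from $d<r_j/4$ ends with $d\le r_j/2$. The phase therefore ends with $d\le r_{j+1}$, and induction proves the claim.

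It follows that there are $O(\log\log\kappa)$ rounds, and that $K=O(\kappa^{1+\nu/2})$ throughout.

Step 3: Every round ends or succeeds quickly. Let $J$ be the least power of two with $J\ge\max\{3\kappa^2/K^2,\log_2(1/\varepsilon)\}$. If phase $J$ passes the test, Lemma 2.6(b) applies with $\theta=3/(4K\sqrt J)<1/(2\kappa)$. Since $d\le\kappa\Delta$, some iterate has $\Delta_k\le Bh_J$. By (19), the reported error is from then on at most

$$2Bh_J=2^{-J}R/K\le\varepsilon.$$

The first $J$ phases take at most $48BK^2J=O(\kappa^2+K^2\log(1/\varepsilon))$ steps. Summing over the rounds proves (ii). □

**Remark 2.10** For deterministic methods, Corollary 2.8 and Theorem 2.9(i) hold within 0–1 linear programs, with all condition numbers doubled. Indeed, each sharp instance $\varphi$ used above, including those of Lemma 2.2, has a product of intervals as its optimal set. Let $\tilde d$ be a monotone polyhedral norm of the coordinatewise distances to these intervals, chosen so that $d/2\le\tilde d\le d$. Replace $\varphi$ by the maximum of $\min\varphi+\tilde d/\kappa$ and the finitely many affine pieces returned in the run. This polyhedral minorant has the same optimal set, gives the same answers, and has condition number at most $2\kappa$. It is the negative dual function of a program whose binary variables select one affine piece. Including the constant piece $\min\varphi$ makes that program feasible. □

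### 2.4 Implementation with One Subproblem per Iteration

Suppose that (1) separates into $N$ subproblems, with $g(x)=\sum_ig_i(x_i)$. Put $G_i=\max\|g_i\|$ and $G=\sum_iG_i$. In the interleaved method [9], all subproblems are solved at $\lambda^0$. After that, one is solved exactly per iteration, in cyclic order.

**Corollary 2.11** *Suppose that $\|g^k\|\ge g_{\min}>0$ at all iterations. With $\tau=8GN/g_{\min}$, the interleaved method with the displacement rule satisfies (6), and hence the bounds of Proposition 2.7.*

*Proof* A subproblem last solved at $\lambda'$ has error at most $2G_i\|\lambda^k-\lambda'\|$ at $\lambda^k$. By (21), every phase has at least $B\ge N$ steps. The preceding $N-1$ steps therefore lie in the current or the previous phase, and each has length at most $4s_k$. The total error is at most $8GNs_k\le\tau s_k\|g^k\|$. □

For finite $X$, such a $g_{\min}$ exists under the nonzero-norm requirement (19) of [1]. The resulting algorithm is as follows.

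**Step 0:** Choose $a\in(0,1]$ and solve the relaxed problem at $\lambda^0$. Set $h=1$, $i=1$, $P=0$, and the anchor $\bar\lambda=\lambda^0$.

**Step 1:** Update the multipliers by (4) with step length $s=\frac12h(1+1/i)$. Add $s$ to $P$, and add 1 to $i$.

**Step 2:** If $P\ge Bh$ and $\|\lambda-\bar\lambda\|\le h^aP$, halve $h$ and reset $i=1$, $P=0$, and $\bar\lambda=\lambda$.

**Step 3:** Solve the next subproblem and return to Step 1. On stopping, report the iterate with the largest value of $\tilde L^k-\tau s_k$.

## 3 Examples

This section compares particular rules with Theorem 2.1. The comparisons are analytical and use exact solutions of the relaxed problem. The best iterate is reported.

**Example 3.1 Known Optimal Dual Value** Take $s_k=\min_{j\le k}\Delta_j$, a monotone form of Polyak's rule [2]. Then $s_0\le1$, and (18) gives $d_{k+1}^2\le d_k^2-s_k^2$. Since $d_k$ decreases, (2) gives $d_k\le\kappa s_k^{1-\gamma}$. At most $4\kappa^2\varepsilon^{-2\gamma}$ iterations can therefore have $\varepsilon<s_k\le2\varepsilon$. This gives exponent at most $2\gamma$, and $O(\kappa^2\log(1/\varepsilon))$ iterations on sharp problems.

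Thus, decreasing steps permit fast linear convergence if $q^*$ is known. By Theorem 2.9(ii), an unknown $q^*$ permits it if a few increases are allowed. The exponential cost in Corollary 2.8 arises from imposing both restrictions.

**Example 3.2 The Stepsizing Formula of [1]** Formula (67) of [1] sets

$$s_k=\alpha_ks_{k-1},\qquad\alpha_k=1-\frac1{Mk^{\,1-k^{-r}}},\qquad M\ge1,\quad0<r<1,\quad k\ge2.$$

Take $1\ge s_0>s_1>0$. Since $\log\alpha_k=-1/(Mk)+O(k^{-1-r}\log k)$, we have $s_k\asymp k^{-1/M}$. Inequality (16), with $t_k\ge s_k/3$, then gives $p(\gamma)\ge u(\gamma)\ge M$ for all $\gamma$.

If $M>2$, the displacement rule with $a=1$ has a smaller exponent on every class. This covers the values $10\le M\le25$ reported in the experiments of [1].

If $M=2$, summing (18) gives error $O(k^{-1/2}\log k)$. Hence $p\equiv2=p_1$, and no contracting method can improve $p$ at one order of growth without worsening it at another. For unique multipliers, however, the formula has $u\equiv2$, while the displacement rule with $a=1$ has $u(\gamma)=1+\gamma$.

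If $1\le M<2$, use (10) with $\delta=(8n)^{-1/(2\gamma)}$ and $\gamma>M/2$. Since $t_j\le s_j$, we have $S(y^k)\ge-\frac1{2n}\sum_{j<k}s_j$. The gap stays at least $\delta/4$ while $\sum_{j<k}s_j\le n\delta$. Therefore,

$$p(\gamma)\ge\frac{(2\gamma-1)M}{M-1}>b_{M/2}(\gamma),$$

where the middle expression is infinite for $M=1$. The profile $p_{M/2}$ is then at least as good everywhere, and strictly better for $\gamma>M/2$.

**Table 1** Exponents $e$ in the iteration bound $\varepsilon^{-e}$, up to logarithms. Values for unique optimal multipliers are in parentheses.

| Rule | Sharp, $\gamma=0$ | Quadratic growth, $\gamma=1/2$ | General, $\gamma=1$ |
|---|---|---|---|
| Known $q^*$ | 0 (0) | 1 (1) | 2 (2) |
| Formula of [1], $M=2$ | 2 (2) | 2 (2) | 2 (2) |
| Displacement rule, $a=1$ | 2 (1) | 2 (3/2) | 2 (2) |
| Displacement rule, $a=1/2$ | 1 (1/2) | 1 (1) | 3 (3) |
| Displacement rule, $a=1/4$ | 1/2 (1/4) | 2 (2) | 5 (5) |

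## 4 Conclusions

The best dimension-independent exponents have been determined for subgradient methods that neither know the optimal dual value nor increase their steps. Adaptivity, randomization, and a free choice of the reported point cannot improve on the profiles of Theorem 2.1. A displacement test attains every finite profile, also with surrogate directions satisfying (6). On sharp problems, a bound polynomial in the condition number and in the number of correct digits requires step increases, and $\Theta(\log\log\kappa)$ is the exact order of their number.

The lower bounds do not cover a fixed number of constraints, or methods that modify the search direction. The trade-offs in those two settings are left open.
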